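\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\grad}{\nabla}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\define}{\triangleq}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\xc}{x_{\rm c}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
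\newtheorem{remark}{Remark}

\begin{document}

\title{\bfseries Stochastic Gradient Tracking with Unbounded Windows:\\ The Exact Connectivity Threshold for Centralized Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the time-varying networks on which $N$ agents can solve a smooth strongly convex stochastic problem as accurately as a central node that holds all their samples. Let $\tau_k$ be the number of iterations, counted from iteration $k$, until the union of the directed communication graphs is strongly connected. All agents can attain the centralized Polyak--Juditsky limit law if and only if $\tau_k=o(k)$. Necessity holds for every algorithm, even with unlimited messages. Sufficiency is achieved by a single-loop tracking method that uses one stochastic gradient and transmits one vector per iteration, and that has no knowledge of the windows. Its guarantee covers graphs that depend on the iterates, as well as every stationary ergodic network that is connected on average. If $\tau_k=\cO(k^\nu)$ with $2/3<\nu<1$, each agent is within $\cO_{\Pb}(K^{\nu/2-1})$ of the centralized benchmark after $K$ iterations, and no algorithm improves this order. The proofs rest on a contraction estimate that does not depend on the length of a window.
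\end{abstract}

\section{Introduction}

A main promise of decentralized stochastic optimization is that the network eventually costs nothing: agents that talk only to their neighbors become as accurate as a central node with access to all the data \cite{pu2020}. For time-varying graphs, this is usually proved by assuming that the network mixes over every window of some fixed length, either surely or in conditional expectation \cite{koloskova2020,alghunaim2026,song2026}. Mobile networks need not behave this way. Their contact times can be heavy-tailed \cite{chaintreau2007}, and their links can depend on the states of the agents. This paper finds the exact amount of connectivity under which the promise can be kept.

\subsection{Problem and algorithm}

\noindent{\bfseries\small Problem.} A fixed number $N\ge2$ of agents solve
\begin{equation}\label{problem}
\min_{x\in\real^d}\ f(x)\define\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)\define\Ex[F_i(x;\xi_i)].
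\end{equation}
At iteration $k\ge0$, agent $i$ draws a sample $\xi_i^k$, and then messages travel along the edges of a directed graph $\cG_k$. The \emph{window} at time $k$ is
\begin{equation}\label{window}
\tau_k\define\inf\{\tau\ge1:\ \cG_k\cup\dots\cup\cG_{k+\tau-1}\text{ is strongly connected}\}.
\end{equation}

\noindent{\bfseries\small Benchmark.} Let $x^\star$ solve \eqref{problem}, and put $H\define\grad^2f(x^\star)$ and $S\define\frac1N\sum_i\mathrm{Cov}(\grad F_i(x^\star;\xi_i))$. Under standard conditions, the empirical risk minimizer of the pooled data and averaged centralized mini-batch SGD both agree, up to $o_\Pb(K^{-1/2})$, with
\begin{equation}\label{benchmark}
\xc^K\define x^\star-\frac{1}{NK}H^{-1}\sum_{k=0}^{K-1}\sum_{j=1}^N\grad F_j(x^\star;\xi_j^k).
\end{equation}
The limit law of $\xc^K$ is the best possible in the local asymptotic minimax sense \cite{polyak1992,duchi2021}. We call an algorithm with outputs $x_i^K$ \emph{efficient} on a network if, for every problem satisfying Assumptions~\ref{as:functions} and~\ref{as:noise} below,
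\begin{equation}\label{efficient}
\sqrt{NK}\,(x_i^K-x^\star)\ \Longrightarrow\ \mathcal N(0,H^{-1}SH^{-1})\qquad\text{for every agent }i.
\end{equation}
This is linear speedup with the optimal constant, at every agent and with no horizon fixed in advance.

\medskip
\noindent{\bfseries\small Average tracking (AT).} Fix $\alpha\ge2/\mu$, where $\mu$ is the strong convexity constant, and set
\[
\gamma_k\define(k+1)^{-1},\qquad r_k\define(k+1)^{-1/3}.
\]
Starting from deterministic $a_i^0=u_i^0=x_i^0$ and from $m_i^0=1$, agent $i$ performs
\begin{subequations}\label{AT}
\begin{align}
q_i^k&=x_i^k+\frac{r_k\,(x_i^k-a_i^k)}{\|x_i^k-a_i^k\|+r_k^2},\label{AT_q}\\
a_i^{k+1}&=(1-\gamma_k)a_i^k+\gamma_kq_i^k,\label{AT_a}\\
u_i^{k+1}&=(1-\gamma_k)u_i^k+\gamma_k\bigl(q_i^k-\alpha\grad F_i(q_i^k;\xi_i^k)\bigr),\label{AT_u}\\
x_i^{k+1}&=\frac1{m_i^{k+1}}\sum_{j=1}^Nw_{ij}^k\Bigl(x_j^k+\frac{u_j^{k+1}-u_j^k}{m_j^k}\Bigr),\qquad m_i^{k+1}=\sum_{j=1}^Nw_{ij}^k.\label{AT_x}
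\end{align}
\end{subequations}
The weight $w_{ij}^k$ is the part of the mass $m_j^k$ that agent $j$ hands to agent $i$. A message consists of this scalar and the vector in parentheses in \eqref{AT_x}. For doubly stochastic weights, $m_i^k\equiv1$ and the masses can be ignored.

The method tracks a running average of gradient steps, whereas gradient tracking (GT) tracks the latest gradient. A running average barely moves during $o(k)$ iterations, so an outage of that length does little harm. The extrapolation \eqref{AT_q} steers the mean $a_i^k$ of the past query points toward the current estimate $x_i^k$. The averaged gradient then behaves as if all past samples had been evaluated at $x_i^k$, which produces the optimal covariance.

\subsection{Related work}

Bounded windows have been the standard model since \cite{nedic2009}, and they underlie the linear convergence of GT in \cite{nedic2017}. Our starting point is the work of Alghunaim \cite{alghunaim2026}. It treats doubly stochastic matrices whose products of length $\tau$ contract disagreement by a factor $\lambda$, converts this into a one-step Lyapunov identity, and obtains linear speedup for stochastic GT. Its network term has order $\tau^3/((1-\lambda)^3K^2)$, and both its stepsize and its Lyapunov norm degenerate as $\tau$ grows. Random and directed graphs are left there as future directions. Random graphs have been treated under contraction in conditional expectation over a fixed window, for decentralized SGD (DSGD) in \cite{koloskova2020} and for GT in \cite{song2026}. On directed graphs, push--pull has linear speedup when the graph is static \cite{liang2025}, but can lose it on a network of period two \cite{wang2026}. Gradient-push matches a centralized mean-square bound when delays and outages are bounded \cite{spiridonoff2020}.

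Efficiency in the sense of \eqref{efficient} has been studied for independent and identically distributed gossip matrices \cite{bianchi2013} and for static directed graphs \cite{zhao2021}. The work \cite{bianchi2013} also proves convergence when independent links become rare slowly enough. Growing gaps between communications appear in local-update methods. Gaps of order $K^\nu$ with $\nu<1/2$ are allowed in \cite{li2019}, and \cite{qin2020} designs sparse schedules for a known horizon. The closest limit theorem is that of \cite{li2022}, which allows polynomially growing gaps but uses exact averaging by a server and stepsizes tuned to the schedule. We are not aware of an earlier necessary and sufficient network condition for \eqref{efficient}.

Plain averaging needs no bound on the windows \cite{moreau2005}. We measure connectivity by flows across cuts, following \cite{touri2011}. For averaging with weights bounded below, a contraction factor independent of the window length is proved in \cite{noot2009} by sorting the agents' values. Sorting is not available for us, because the agents carry different matrix-valued curvatures. Our substitute is closer in spirit to arguments for unrestricted products of projections \cite{amemiya1965}. A common Lyapunov function is used without bounded windows in \cite{lu2011}, for scalar noiseless problems.

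The ingredients of \eqref{AT} have precedents. Step \eqref{AT_x} combines dynamic and running consensus \cite{zhu2010,braca2008} with push-sum \cite{kempe2003}. The pair $(x_i,a_i)$ and its energy mirror the real and virtual nodes of DVR \cite{hendrikx2020}, a method for finite sums on static graphs that is related to dual-free SDCA \cite{shalev2016}. Step \eqref{AT_q} is a saturated form of implicit gradient transport \cite{arnold2019}. Keeping mass separately for each link is reminiscent of robust push-sum \cite{hadjicostis2016}.

\subsection{Contributions}

\begin{itemize}
\item \textbf{An exact threshold.} An efficient algorithm exists on a given sequence of directed graphs if and only if $\tau_k=o(k)$, and AT is efficient on all such sequences (Corollary~\ref{cor:iff}). Thus, transmitting one vector per iteration achieves efficiency whenever forwarding all the raw data would. GT and DSGD do not have this property, with or without iterate averaging (Proposition~\ref{prop:GT}).

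\item \textbf{Random and state-dependent networks.} The condition is imposed only on the realized graph sequence, which may react to the iterates and the samples (Theorem~\ref{thm:main}). It holds on every stationary ergodic network that is connected on average, with no assumption on mixing rates or moments.

\item \textbf{The optimal network term.} For windows of order $k^\nu$ with $2/3<\nu<1$, the distance from each agent to $\xc^K$ is $\cO_\Pb(K^{\nu/2-1})$. This matches a lower bound for all algorithms (Theorems~\ref{thm:rate} and~\ref{thm:lower}).
\end{itemize}

\section{Assumptions and error dynamics}

\subsection{Assumptions}

Let $\cF^k$ be the history before the samples of iteration $k$ are drawn.

\begin{assumption}[\bf Functions]\label{as:functions}
Every $f_i$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$. The Hessian $H_i\define\grad^2f_i(x^\star)$ exists, and for all $x$,
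\[
\|\grad f_i(x)-\grad f_i(x^\star)-H_i(x-x^\star)\|\le L_2\|x-x^\star\|^2.
\]
\end{assumption}

Define the \emph{flow} of an interval $[s,t)$ and the \emph{flow window} by
\[
\Gamma(s,t)\define\min_{\emptyset\ne I\subsetneq\{1,\dots,N\}}\ \sum_{k=s}^{t-1}\sum_{i\in I,\,j\notin I}(w_{ij}^k+w_{ji}^k),\qquad
\tau_k^w\define\inf\{\tau:\Gamma(k,k+\tau)\ge1\}.
\]

\begin{assumption}[\bf Network]\label{as:network}
The weights $w_{ij}^k$ are $\cF^{k+1}$-measurable, vanish unless $i=j$ or $j\to i$ is an edge of $\cG_k$, and satisfy
\begin{equation}\label{weights}
w_{ij}^k\ge0,\qquad w_{ii}^k\ge\tfrac12,\qquad \textstyle\sum_iw_{ij}^k=m_j^k.
\end{equation}
Moreover, $\tau_k^w/k\to0$ almost surely.
\end{assumption}

It follows that $\sum_im_i^k=N$ and $\frac12\le m_i^k\le N$ for all $k$.

\begin{assumption}[\bf Gradient noise]\label{as:noise}
The samples $\xi_1^k,\dots,\xi_N^k$ are independent of each other and of $\cF^k$, and $\xi_i^k$ is distributed as $\xi_i$. For all $x$, the noise $v_i(x;\xi)\define\grad F_i(x;\xi)-\grad f_i(x)$ satisfies
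\[
\Ex\,v_i(x;\xi_i)=0,\qquad \Ex\|v_i(x;\xi_i)\|^2\le\sigma^2,\qquad
\Ex\|v_i(x;\xi_i)-v_i(x^\star;\xi_i)\|^2\le L_3^2\|x-x^\star\|^2.
\]
\end{assumption}

The conditions involving $L_2$ and $L_3$ are not needed in \cite{alghunaim2026}. They are the usual kind of regularity for a central limit theorem. Given the other conditions, it suffices to check them near $x^\star$.

\subsection{Choice of weights}

Each of the following rules satisfies \eqref{weights}.
\begin{enumerate}
\item[(R1)] \emph{Doubly stochastic matrices.} Given nonnegative doubly stochastic $W_k$, use the entries of $(I+W_k)/2$.
\item[(R2)] \emph{Undirected graphs.} On each edge, use $w_{ij}^k=1/(2\max\{d_i^k,d_j^k\})$, where $d_i^k$ is the current degree. The remaining mass stays on the diagonal.
\item[(R3)] \emph{Arbitrary directed graphs.} Agent $j$ divides its mass into a permanent part $\frac12$, an account $\beta_{ij}\in[0,\frac1{2N}]$ for each $i\ne j$, and a surplus. The accounts and the surplus all start at $\frac1{2N}$. When $j$ has out-neighbors, it sends each out-neighbor $i$ the whole account $\beta_{ij}$ and an equal share of the whole surplus. It keeps the rest. If it then receives a total mass $y$ from other agents, it adds $y/N$ to each account, stopping at the cap $\frac1{2N}$, and puts what remains in the surplus.
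\end{enumerate}
Rules (R1) and (R2) need neither identifiers nor the value of $N$. Rule (R3) needs $N$, the identities of the current receivers, and $N$ scalars of memory. Its accounts prevent a frequent link from draining the mass that a rare link will need.

\begin{proposition}[\bf From connectivity to flow]\label{prop:flow}
\begin{enumerate}
\item[(a)] Suppose, as in \cite{alghunaim2026}, that $\|W_{k+\tau-1}\cdots W_k-\frac1N\one\one^\top\|_2\le\lambda<1$ for all $k$. Then (R1) gives $\tau_k^w\le\tau\lceil3/(1-\lambda)\rceil$.
\item[(b)] Under (R2) or (R3), $\tau_k=o(k)$ implies $\tau_k^w=o(k)$. For $0\le\nu<1$, $\tau_k=\cO(k^\nu)$ implies $\tau_k^w=\cO(k^\nu)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:flow}.\end{proof}

\subsection{Error dynamics}

Method \eqref{AT} commutes with translations, so we take $x^\star=0$ when analyzing it. Define
\[
T_i(x)\define x-\alpha\grad f_i(x),\qquad G_i\define\alpha H_i-I,\qquad\Lambda\define\alpha L.
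\]
Then $T_i$ is $\Lambda$-Lipschitz and $I\preceq G_i\preceq\Lambda I$. The noise, the Taylor remainder, and the \emph{gain} are
\begin{equation}\label{gain}
v_i^k\define v_i(q_i^k;\xi_i^k),\quad
h_i^k\define\grad f_i(q_i^k)-\grad f_i(0)-H_iq_i^k,\quad
\theta_i^k\define\gamma_k+\frac{\gamma_kr_k}{\|x_i^k-a_i^k\|+r_k^2}.
\end{equation}
A tilde denotes a time average, as in $\widetilde v_i^k\define\frac1k\sum_{t<k}v_i^t$. Bold letters stack the agents' vectors, and $\bz\define(\bx,\ba)$ has $2N$ blocks. Introduce the local map $\bJ_k(\bx,\ba)\define(\bp,\ba^+)$ and the mixing map $\bA_k(\bp,\ba)\define(\bx^+,\ba)$, where
\begin{equation}\label{maps}
p_i=x_i-\frac{\theta_i^k}{m_i^k}G_i(x_i-a_i),\qquad a_i^+=a_i+\theta_i^k(x_i-a_i),\qquad
x_i^+=\frac1{m_i^{k+1}}\sum_jw_{ij}^kp_j.
\end{equation}
We regard the gains as given coefficients, so both maps are linear. Let $\bB_k\by$ be the state with $x$-blocks $y_i/m_i^k$ and zero $a$-blocks. Finally, define the energy norm and the distance to consensus by
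\begin{equation}\label{norms}
\|\bz\|_k^2\define\sum_{i=1}^N\bigl(m_i^k\|x_i\|^2+\|a_i\|_{G_i}^2\bigr),\qquad
|\bz|_k\define\min_{c\in\real^d}\|\bz-\one_{2N}\otimes c\|_k.
\end{equation}
Note that $\|\bB_k\by\|_k\le\sqrt2\|\by\|$.

\begin{lemma}[\bf Error dynamics]\label{lem:dynamics}
For $k\ge1$, the iterates of AT satisfy
\begin{equation}\label{dynamics}
\bz^{k+1}=\bA_k\Bigl(\bJ_k\bz^k-\alpha\gamma_k\bB_k\bigl(\bv^k-\widetilde\bv^k+\bh^k-\widetilde\bh^k\bigr)\Bigr).
\end{equation}
Moreover, with $E_k\define|\bz^k|_k$, every agent satisfies
\begin{equation}\label{center}
\Bigl\|x_i^k+\frac1NH^{-1}\sum_j(\widetilde v_j^k+\widetilde h_j^k)\Bigr\|\le\sqrt2E_k,\qquad\|x_i^k-a_i^k\|\le3E_k.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{AT_a} and \eqref{AT_u}, $a_i^k=\frac1k\sum_{t<k}q_i^t$ and
\begin{equation}\label{u_formula}
u_i^k=\frac1k\sum_{t<k}T_i(q_i^t)-\alpha\widetilde v_i^k=T_i(0)-G_ia_i^k-\alpha(\widetilde v_i^k+\widetilde h_i^k).
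\end{equation}
Also $a_i^{k+1}-a_i^k=\theta_i^k(x_i^k-a_i^k)$. Taking differences in \eqref{u_formula} and substituting into \eqref{AT_x} gives \eqref{dynamics}.

Summing \eqref{AT_x} with weights $m_i^{k+1}$ shows by induction that
\begin{equation}\label{conservation}
\textstyle\sum_im_i^kx_i^k=\sum_iu_i^k.
\end{equation}
Since $\sum_i(m_i^kI+G_i)=\alpha NH$, the minimizer in \eqref{norms} solves $\alpha NHc=\sum_i(m_i^kx_i+G_ia_i)$. For $\bz=\bz^k$, the right side equals $-\alpha\sum_j(\widetilde v_j^k+\widetilde h_j^k)$, by \eqref{u_formula}, \eqref{conservation}, and $\sum_iT_i(0)=0$. Now use $\|x_i^k-c\|\le\sqrt2E_k$ and $\|a_i^k-c\|\le E_k$.
\end{proof}

The consensus component of $\bz^k$ thus contains the factor $H^{-1}$ of \eqref{benchmark}, although no Hessian is ever computed. The main task is to prove that $E_k=o_\Pb(k^{-1/2})$.

\section{Lyapunov analysis over windows of any length}

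To make $E_k$ that small, we need $\theta_i^k/\gamma_k\to\infty$. But $\tau_k/k$ may vanish arbitrarily slowly, so the sum of the gains over a single window can tend to infinity. The local steps therefore cannot be treated as a small perturbation of the mixing. We use instead the fact that both kinds of step dissipate the same energy.

\subsection{One-step dissipation}

A \emph{free solution} is a sequence $\bz^{k+1}=\bA_k\bJ_k\bz^k$ with arbitrary gains $\theta_i^k\in[0,\frac1{6\Lambda}]$ and arbitrary weights satisfying \eqref{weights}, with total mass $N$. We write $\bp^k$ for the $x$-part of $\bJ_k\bz^k$. The gains \eqref{gain} are at most $2(k+1)^{-2/3}$, so they lie in the required range after a deterministic time $k_*\ge1$.

\begin{lemma}[\bf One-step dissipation]\label{lem:dissipation}
For gains in $[0,\frac1{6\Lambda}]$, we have $\|\bJ_k\bz\|_k\le\|\bz\|_k$ and $\|\bA_k\bz\|_{k+1}\le\|\bz\|_k$. Both maps fix every state $\one_{2N}\otimes c$. A free solution conserves $\sum_i(m_i^kx_i^k+G_ia_i^k)$ and satisfies
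\begin{equation}\label{dissipation}
D_k\define\|\bz^k\|_k^2-\|\bz^{k+1}\|_{k+1}^2\ge\frac32\sum_i\theta_i^k\|x_i^k-a_i^k\|_{G_i}^2+\sum_{i,j}w_{ij}^k\|p_j^k-x_i^{k+1}\|^2.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:dissipation}.\end{proof}

\subsection{Contraction over a window}

Dissipation is quadratic in the displacement. One might therefore fear that, over a long window, many tiny moves could bring each pair of agents together just before they communicate, at almost no cost in energy. The next lemma excludes this.

\begin{lemma}[\bf Small dissipation forces agreement]\label{lem:rigidity}
For every $\varepsilon>0$ there is $\delta\in(0,1)$, depending only on $\varepsilon$ and $G_1,\dots,G_N$, with the following property. If a free solution satisfies
\[
\Gamma(s,t)\ge1,\qquad\|\bz^s\|_s\le1,\qquad\textstyle\sum_{k=s}^{t-1}D_k\le\delta,
\]
then $\|x_i^k-x_j^k\|\le\varepsilon$ for all $i,j$ and all $s\le k\le t$.
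\end{lemma}
\begin{proof}See Appendix~\ref{app:rigidity}.\end{proof}

For given weights and gains, let $\phi(s,t)$ be the least constant such that $|\bz^t|_t\le\phi(s,t)|\bz^s|_s$ for every free solution started at time $s$. It is submultiplicative, and it is at most one by Lemma~\ref{lem:dissipation}. For zero gains, that is, for pure mixing, let $\psi(s,t)$ be the least constant such that $\max_{i,j}\|x_i^t-x_j^t\|\le\psi(s,t)\max_i\|x_i^s\|$.

\begin{lemma}[\bf Window contraction]\label{lem:contraction}
\begin{enumerate}
\item[(a)] There is $\rho<1$, depending only on $G_1,\dots,G_N$, such that $\phi(s,t)\le\rho$ whenever $\Gamma(s,t)\ge1$ and $\sum_{k=s}^{t-1}\min_i\theta_i^k\ge1$.
\item[(b)] If $\tau_k^w=o(k)$, there is $s_0$, independent of the gains, such that $\phi(s,2s)\le2^{-3/5}$ whenever $s\ge s_0$ and all $\theta_i^k\ge\gamma_k$.
\item[(c)] If $\tau_k^w=o(k)$, then $\sup_{t\ge(1+\varepsilon)s}\psi(s,t)\to0$ as $s\to\infty$, for every $\varepsilon>0$.
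\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:contraction}.\end{proof}

Part (a) places no upper bound on the window length or on the sum of the gains. This is why AT does not need to know how slow the network is.

\section{Convergence results}

\subsection{Efficiency of average tracking}

\begin{theorem}[\bf Centralized efficiency]\label{thm:main}
Under Assumptions~\ref{as:functions}--\ref{as:noise}, every agent running AT satisfies $x_i^K\to x^\star$ almost surely and
\begin{equation}\label{equivalence}
\sqrt K\,(x_i^K-\xc^K)\to0\quad\text{in probability}.
\end{equation}
In particular, \eqref{efficient} holds. If, in addition, the weights are deterministic and $\sup_{x,i}\Ex\|v_i(x;\xi_i)\|^4<\infty$, then \eqref{equivalence} holds in mean square and
\begin{equation}\label{mse}
\lim_{K\to\infty}NK\,\Ex\|x_i^K-x^\star\|^2=\mathrm{tr}(H^{-1}SH^{-1})\le\frac{\sigma^2}{\mu^2}.
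\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{theorem}[\bf Size of the network term]\label{thm:rate}
Suppose Assumptions~\ref{as:functions}--\ref{as:noise} hold and $\tau_k^w=\cO(k^\nu)$ almost surely, where $2/3<\nu<1$. Then every agent running AT satisfies
\[
\|x_i^K-\xc^K\|=\cO_\Pb(K^{\nu/2-1}).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

\begin{remark}[\bf Scope]
After squaring, the bound in Theorem~\ref{thm:rate} is the window length divided by $K^2$. The network term of \cite{alghunaim2026} involves the cube of that length. However, our results are asymptotic for fixed $N$, and $\rho$ comes from a compactness argument. They do not replace the explicit finite-time bounds that \cite{alghunaim2026} gives for bounded windows.
\end{remark}

\subsection{Lower bounds and the exact threshold}

Fix a deterministic graph sequence. We allow an algorithm to know this sequence and the losses $F_j$, but not the sample distributions. Its output $x_i^K$ may be any measurable function of data-independent randomness and of those samples $\xi_j^k$, $k<K$, for which $j=i$ or $\cG_k\cup\dots\cup\cG_{K-1}$ has a path from $j$ to $i$. This includes every decentralized method, whatever its memory and message size. We use the scalar problems
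\begin{equation}\label{gaussian}
F_j(x;\xi)=\tfrac\mu2(x-\xi)^2,\qquad\xi_j\sim\mathcal N(b_j,1),\qquad b\in\real^N,
\end{equation}
which satisfy Assumptions~\ref{as:functions} and~\ref{as:noise}. Let $Z$ be standard normal.

\begin{theorem}[\bf Lower bounds for all algorithms]\label{thm:lower}
Every algorithm has the following properties on the problems \eqref{gaussian}.
\begin{enumerate}
\item[(a)] If $\limsup_k\tau_k/k>\varepsilon>0$, then for some $b$ and some agent $i$,
\[
\liminf_{K\to\infty}\Pb\bigl(\sqrt{NK}\,|x_i^K-x^\star|\le1\bigr)\le\Pb\bigl(\sqrt{1+\varepsilon/N}\,|Z|\le1\bigr)<\Pb(|Z|\le1).
\]
\item[(b)] If $1\le K-s<\tau_s$, then some agent $i$ satisfies, for every $b$,
\[
\Pb\Bigl(|x_i^K-\xc^K|\ge\frac{\sqrt{K-s}}{NK}\Bigr)\ge\Pb(|Z|\ge1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

By part (b), the order in Theorem~\ref{thm:rate} is optimal on every deterministic network with $0<\limsup_k\tau_k/k^\nu<\infty$. Part (a) completes the characterization.

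\begin{corollary}[\bf Exact connectivity threshold]\label{cor:iff}
For a deterministic sequence of directed graphs, the following are equivalent:
\begin{enumerate}
\item[(i)] some algorithm is efficient;
\item[(ii)] $\tau_k=o(k)$;
\item[(iii)] AT with rule (R3) is efficient.
\end{enumerate}
For undirected graphs, (R3) may be replaced by (R2).
\end{corollary}
\begin{proof}
For \eqref{gaussian} we have $H^{-1}SH^{-1}=1$, so Theorem~\ref{thm:lower}(a) gives (i)$\Rightarrow$(ii). Proposition~\ref{prop:flow} and Theorem~\ref{thm:main} give (ii)$\Rightarrow$(iii). The implication (iii)$\Rightarrow$(i) is immediate.
\end{proof}

For example, suppose a fixed strongly connected graph is available only at times $t_1<t_2<\cdots$. Efficiency is then possible exactly when $t_{l+1}/t_l\to1$. The number of communication rounds up to time $K$ must grow faster than $\ln K$, but the excess factor may diverge arbitrarily slowly.

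\begin{corollary}[\bf Stationary ergodic networks]\label{cor:ergodic}
Let the network be a stationary ergodic process that is independent of the samples. AT is efficient with (R3) if the edges of positive probability form a strongly connected graph. It is efficient with (R1) if $\Ex W_0$ is irreducible.
\end{corollary}
\begin{proof}
Include the network in $\cF^0$ and fix a rational $\varepsilon>0$. By the ergodic theorem, almost surely, an edge of probability $\pi>0$ appears $\pi\varepsilon k+o(k)$ times in $[k,(1+\varepsilon)k)$. Hence $\tau_k=o(k)$, and Proposition~\ref{prop:flow} applies. For (R1), apply the ergodic theorem to the weight across each cut, whose mean is positive. In both cases Assumption~\ref{as:network} holds.
\end{proof}

\subsection{The standard methods miss the threshold}

With stepsizes $\alpha_k$ and stacked stochastic gradients $\grad\mathbf F^k$ evaluated at $\bx^k$, DSGD is $\bx^{k+1}=W_k(\bx^k-\alpha_k\grad\mathbf F^k)$. The GT method of \cite{alghunaim2026} is
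\[
\bx^{k+1}=W_k(\bx^k-\alpha_k\bg^k),\qquad\bg^{k+1}=W_k\bg^k+\grad\mathbf F^{k+1}-\grad\mathbf F^k,\qquad\bg^0=\grad\mathbf F^0.
\]

\begin{proposition}[\bf Failure of GT and DSGD]\label{prop:GT}
Take \eqref{gaussian} with $N=2$, $\mu=1$, $b_1\ne b_2$, and $\bx^0=0$. Let $W_k=\frac12\one\one^\top$ when $k$ is a fifth power and $W_k=I$ otherwise, so that $\tau_k=\cO(k^{4/5})$. Let the stepsizes be deterministic with $c/(k+1)\le\alpha_k\le1$ for some $c>0$. Then, for both GT and DSGD, neither $\max_i|x_i^K-x^\star|$ nor $\max_i|\frac1K\sum_{k=1}^Kx_i^k-x^\star|$ is $\cO_\Pb(K^{-1/2})$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:GT}.\end{proof}

\section{Conclusion and future directions}

A time-varying network is asymptotically free of statistical cost exactly when the time it needs to become connected is negligible compared with the elapsed time. One first-order method reaches this threshold with the message size of DSGD. Its analysis uses a single energy that both communication and computation decrease, and a contraction estimate valid for windows of any length.

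It remains open whether a first-order method with the same message size reaches the threshold when only the average objective is strongly convex. Other questions are whether $1/(1-\rho)$ can be bounded polynomially in $N$ and $\Lambda$, and whether directed networks can be handled when senders know only their out-degrees.

\appendix

\section{Auxiliary results}

Throughout, $C$ denotes a deterministic constant that depends only on the problem, $N$, and $\alpha$. It may change from line to line. We write $[Y]_p\define(\Ex\|Y\|^p)^{1/p}$. The \emph{moment case} refers to the extra hypotheses of Theorem~\ref{thm:main}, namely deterministic weights and bounded fourth moments. We set $p=4$ in the moment case and $p=2$ otherwise.

The first lemma bounds the effect of the noise. It uses only that mixing is nonexpansive, which is why the weights may depend on the samples.

\begin{lemma}[\bf Noise response]\label{lem:noise}
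Let $s\ge1$, and let the gains be $\cF^k$-measurable with values in $[0,\frac1{6\Lambda}]$ for $k\ge s$. Define $\by^s=0$, $\by^{k+1}=\bA_k(\bJ_k\by^k-\alpha\gamma_k\bB_k\bv^k)$, and $\zeta(s,k)\define\|\by^k\|_k$. For $t\ge s$ and $\ell>0$,
\begin{equation}\label{noise_bounds}
[\zeta(s,t)]_p^2\le C\Bigl(\frac1s-\frac1t\Bigr),\qquad
\Pb\Bigl(\max_{s\le k\le t}\zeta(s,k)\ge\ell\Bigr)\le\frac C{\ell^2}\Bigl(\frac1s-\frac1t\Bigr),\qquad
[\widetilde\bv^s]_p^2\le\frac Cs.
\end{equation}
Almost surely, $\|\widetilde\bv^k\|=o(r_k)$. For each fixed $c>1$, almost surely, $\sup_{k\ge s}\zeta(s,k)=o(r_s)$ along $s=\lceil c^l\rceil$, $l\to\infty$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dissipation}, $\zeta(s,k+1)\le\|\bJ_k\by^k-\alpha\gamma_k\bB_k\bv^k\|_k$. Everything on the right except $\bv^k$, including the norm, is $\cF^k$-measurable. Hence
\[
\Ex[\zeta(s,k+1)^2\mid\cF^k]\le\zeta(s,k)^2+C\gamma_k^2.
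\]
Since $\gamma_k^2\le\frac1k-\frac1{k+1}$, the process $\zeta(s,k)^2+C(\frac1k-\frac1t)$ is a nonnegative supermartingale for $s\le k\le t$. This gives the first bound for $p=2$, and the maximal inequality gives the second.

For $p=4$, use the Hilbert space inequality
\[
\|y+e\|^4\le\|y\|^4+4\|y\|^2\langle y,e\rangle+8\|y\|^2\|e\|^2+3\|e\|^4.
\]
It yields $[\zeta(s,k+1)]_4^2\le[\zeta(s,k)]_4^2+C\gamma_k^2$. The same two computations for $\sum_{k<s}\bv^k$ give the third bound.

The martingale $\sum_k(k+1)^{-2/3}\bv^k$ is bounded in mean square, so it converges. Kronecker's lemma then gives $\|\widetilde\bv^k\|=o(r_k)$. For the last claim, take $\ell=s^{-2/5}$ and $t\to\infty$ in \eqref{noise_bounds}, and apply the Borel--Cantelli lemma.
\end{proof}

The second lemma gives a preliminary rate for the nonlinear recursion. It justifies treating $\bh^k$ as a negligible input in \eqref{dynamics}.

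\begin{lemma}[\bf Preliminary rate]\label{lem:prelim}
Under Assumptions~\ref{as:functions}--\ref{as:noise}, $X_k\define\max_i\|x_i^k\|=\cO(r_k)$ almost surely. Consequently,
\begin{equation}\label{reduction}
\|\bh^k\|+\|\widetilde\bh^k\|=\cO(k^{-2/3}),\qquad\|x_i^K-\xc^K\|\le\sqrt2E_K+\cO(K^{-2/3})
\end{equation}
almost surely. In the moment case, $[X_k]_4=\cO(r_k)$, and the $\cO$-terms in \eqref{reduction} have the same order in $[\cdot]_2$.
\end{lemma}

\begin{proof}
Let $\widehat X_k\define\max_{i,j}\|x_i^k-x_j^k\|$. The only property of \eqref{AT_q} used here is $\|q_i^k-x_i^k\|\le r_k$.

\emph{Disagreement.} We have $u_i^{k+1}-u_i^k=\gamma_k(T_i(q_i^k)-u_i^k)-\alpha\gamma_kv_i^k$. By \eqref{u_formula},
\[
\|T_i(q_i^k)-u_i^k\|\le Q_k\define\Lambda(X_k+r_k)+\frac\Lambda k\sum_{t<k}(X_t+r_t)+\alpha\|\widetilde\bv^k\|.
\]
Mixing forms convex combinations, and $m_i^k\ge\frac12$. Superposition in \eqref{AT_x} therefore gives
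\begin{equation}\label{pre_dis}
\widehat X_K\le\psi(s,K)X_s+4\sum_{k=s}^{K-1}\gamma_kQ_k+3\zeta_0(s,K),
\end{equation}
where $\zeta_0$ is the response of Lemma~\ref{lem:noise} with zero gains.

\emph{Centroid.} Let $y^k\define\frac1{Nk}\sum_{t<k}\sum_iT_i(q_i^t)$. By \eqref{u_formula} and \eqref{conservation}, $y^k=\frac1N\sum_i(m_i^kx_i^k+\alpha\widetilde v_i^k)$. Hence
\begin{equation}\label{pre_link}
\|x_i^k-y^k\|\le\widehat X_k+\alpha\|\widetilde\bv^k\|.
\end{equation}
Moreover,
\[
y^{k+1}=y^k-\alpha\gamma_k\grad f(y^k)+\frac{\gamma_k}N\sum_i\bigl(T_i(q_i^k)-T_i(y^k)\bigr).
\]
Once $\gamma_k\Lambda\le1$, the gradient step contracts toward $0$ by the factor $1-\alpha\mu\gamma_k\le1-\gamma_k$. Thus
\begin{equation}\label{pre_cen}
(k+1)\|y^{k+1}\|\le k\|y^k\|+\Lambda\bigl(r_k+\widehat X_k+\alpha\|\widetilde\bv^k\|\bigr).
\end{equation}

\emph{Combining the two bounds.} Let $[Y]$ denote either $\|Y\|$ at a fixed outcome outside a null set or, in the moment case, $[Y]_4$. In the second reading, $\psi$ is deterministic and every $[X_k]$ is finite by induction. So \eqref{pre_dis}--\eqref{pre_cen} pass to $[\cdot]$ in both readings. Put $M_K\define\max_{k\le K}[X_k]/r_k$. Since $\frac1k\sum_{t<k}r_t\le2r_k$, Lemma~\ref{lem:noise} gives $[Q_k]\le C(M_k+1)r_k$ for large $k$.

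Fix $\varepsilon\in(0,\frac14)$ and set $t_l\define\lceil(1+\varepsilon)^l\rceil$. For $t_l\le K<t_{l+1}$, take $s=t_{l-1}$ in \eqref{pre_dis}. For large $K$ we have $(1+\varepsilon/2)s\le K\le(1+3\varepsilon)s$, so $\sum_{k=s}^{K-1}\gamma_k\le3\varepsilon$ and $r_s\le2r_K$. Also, for large $K$, $\psi(s,K)\le\varepsilon$ by Lemma~\ref{lem:contraction}(c), and $[\zeta_0(s,K)]\le r_K$ by Lemma~\ref{lem:noise}. Therefore
\[
[\widehat X_K]\le C(\varepsilon M_K+1)r_K\qquad\text{for large }K.
\]
Sum \eqref{pre_cen} from a fixed large time and use \eqref{pre_link}. The initial term contributes $\cO(1/K)=o(r_K)$. We obtain $[X_K]\le C_1(\varepsilon M_K+1)r_K$ for all $K$ beyond some $K_1$, where $C_1$ is deterministic and independent of $\varepsilon$. Choosing $\varepsilon\le1/(2C_1)$ gives $M_K\le\max\{M_{K_1},2C_1\}$. This proves the claims about $X_k$.

\emph{Consequences.} The first part of \eqref{reduction} follows from $\|h_i^k\|\le L_2(X_k+r_k)^2$. For the second, let $e^k\define\sum_j(v_j^k-v_j(0;\xi_j^k))$. These are martingale differences with conditional second moments at most $C(X_k+r_k)^2$. The series $\sum_kr_ke^k$ thus has finite predictable variation, and it converges almost surely. Kronecker's lemma gives $\frac1K\sum_{k<K}e^k=o(K^{-2/3})$. In the moment case, this average is $\cO(K^{-5/6})$ in $[\cdot]_2$. Since $\sum_jv_j(0;\xi_j^k)=\sum_j\grad F_j(0;\xi_j^k)$, the claim follows from \eqref{center}.
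\end{proof}

\section{Proofs of the main results}

The first four proofs are deterministic and do not use Lemmas~\ref{lem:noise} and~\ref{lem:prelim}.

\subsection{Proof of Proposition~\ref{prop:flow}}\label{app:flow}

Note that $\Gamma$ is superadditive over consecutive intervals.

(a) Let $e$ be the indicator vector of one side of a cut. The two-way weight of $W_t$ across the cut equals $\|W_te-e\|_1$. Each $W_t$ is nonexpansive in $\|\cdot\|_1$, so telescoping gives
\[
\sum_{t=k}^{k+\tau-1}\|W_te-e\|_1\ge\|W_{k+\tau-1}\cdots W_ke-e\|_2\ge(1-\lambda)\bigl\|e-\tfrac1N\one\one^\top e\bigr\|_2\ge\frac{1-\lambda}{\sqrt2}.
\]
Rule (R1) halves this amount, so $\Gamma(k,k+\tau)\ge(1-\lambda)/3$.

(b) Call an interval connected if the union of its graphs is strongly connected. It suffices to show that a bounded number of consecutive connected intervals has flow at least one. Under (R2), each connected interval has flow at least $1/N$.

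For (R3), let $[s_0,s_1),\dots,[s_{N-1},s_N)$ be connected, and put $\varepsilon_l\define\frac12N^{-l-1}$. We claim that, for $1\le l\le N$, there are $l$ agents that each receive at least $\varepsilon_l$ from other agents during $[s_0,s_l)$.

The total surplus is always at least $N-\frac N2-\frac{N-1}2=\frac12$. So some agent has surplus at least $\frac1{2N}$ at time $s_0$. That agent transmits before $s_1$, and a receiver gets at least $\varepsilon_1$. This proves the claim for $l=1$.

Given $l<N$ such agents, some edge $j\to i$ leads from one of them to a new agent at a time $k\in[s_l,s_{l+1})$. During $[s_0,s_l)$, the account $\beta_{ij}$ either was full after some deposit or received deposits totaling at least $\varepsilon_l/N$. This account is spent only on the link $j\to i$, and it is emptied at time $k$. Hence the link carries at least $\min\{\frac1{2N},\frac{\varepsilon_l}N\}=\varepsilon_{l+1}$ during $[s_0,k]$, which proves the claim for $l+1$.

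The $N-1$ links chosen in this way form a spanning tree. Every cut is crossed by one of them, so $\Gamma(s_0,s_N)\ge\varepsilon_N$. Thus $2N^{N+2}$ consecutive connected intervals have flow at least one. \qed

\subsection{Proof of Lemma~\ref{lem:dissipation}}\label{app:dissipation}

Drop the index $k$ and write $y_i=x_i-a_i$. The local step changes the energy of agent $i$ by
\[
-2\theta_i\|y_i\|_{G_i}^2+\theta_i^2\Bigl(\frac{\|G_iy_i\|^2}{m_i}+\|y_i\|_{G_i}^2\Bigr)
\le-\theta_i\bigl(2-(2\Lambda+1)\theta_i\bigr)\|y_i\|_{G_i}^2\le-\frac32\theta_i\|y_i\|_{G_i}^2.
\]
For the mixing step, $x_i^+$ is the weighted mean of the $p_j$, so
\[
\sum_jw_{ij}\|p_j\|^2=m_i^+\|x_i^+\|^2+\sum_jw_{ij}\|p_j-x_i^+\|^2.
\]
Summing over $i$ and using $\sum_iw_{ij}=m_j$ proves nonexpansiveness and \eqref{dissipation}. The local step preserves each $m_ix_i+G_ia_i$, and the mixing step preserves $\sum_im_ix_i$. The statement about fixed states is immediate from \eqref{maps}. \qed

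\subsection{Proof of Lemma~\ref{lem:rigidity}}\label{app:rigidity}

Suppose the lemma fails for some $\varepsilon$. Then there is a sequence of counterexamples whose total dissipation $D\define\sum_kD_k$ tends to zero. Each has its own interval, weights, and gains. We suppress the index of this sequence.

By Lemma~\ref{lem:dissipation}, all blocks of $\bz^k$ and $\bp^k$ have Euclidean norm at most $\sqrt2$. Passing to a subsequence, we may assume that the initial states $\bz^s$ converge to some $\bz^\circ=(\bx^\circ,\ba^\circ)$. Let $\Delta$ be the smallest positive distance between two of the $2N$ blocks of $\bz^\circ$, with $\Delta=1$ if all blocks coincide. Define
\[
U_k\define\|\bz^k-\bz^\circ\|_k^2,\qquad
\chi_k\define\sum_{(i,j):\,x_i^\circ\ne x_j^\circ}w_{ij}^k+\sum_{i:\,x_i^\circ\ne a_i^\circ}\theta_i^k.
\]
Thus $\chi_k$ measures the interaction between blocks that have different limits. Since the masses are at most $N$, we have $U_s\to0$.

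\emph{Step 1: only these interactions can increase $U_k$.} Expand the square and use $\|\bJ_k\bz^k\|_k\le\|\bz^k\|_k$. This gives
\[
\|\bJ_k\bz^k-\bz^\circ\|_k^2-U_k\le2\sum_i\theta_i^k\langle x_i^\circ-a_i^\circ,G_i(x_i^k-a_i^k)\rangle\le16\Lambda\sum_{i:\,x_i^\circ\ne a_i^\circ}\theta_i^k.
\]
For the mixing step, Jensen's inequality gives
\[
\sum_im_i^{k+1}\|x_i^{k+1}-x_i^\circ\|^2\le\sum_{i,j}w_{ij}^k\|p_j^k-x_i^\circ\|^2\le\sum_jm_j^k\|p_j^k-x_j^\circ\|^2+8\sum_{(i,j):\,x_i^\circ\ne x_j^\circ}w_{ij}^k.
\]
Together,
\begin{equation}\label{U_step}
U_{k+1}\le U_k+16\Lambda\chi_k.
\end{equation}

\emph{Step 2: near $\bz^\circ$, these interactions dissipate energy.} Suppose $U_k\le\Delta^2/128$ and $D\le\Delta^2/64$. Then each block of $\bz^k$ is within $\Delta/8$ of the corresponding block of $\bz^\circ$. By \eqref{dissipation},
\[
\|p_i^k-x_i^k\|^2\le4\Lambda(\theta_i^k)^2\|x_i^k-a_i^k\|_{G_i}^2\le D_k,
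\]
so $\|p_i^k-x_i^\circ\|\le\Delta/4$.

If $x_i^\circ\ne a_i^\circ$, then $\|x_i^k-a_i^k\|\ge\Delta/2$, and \eqref{dissipation} gives $\theta_i^k\le4D_k/\Delta^2$. If $x_i^\circ\ne x_j^\circ$, then $\|p_i^k-p_j^k\|\ge\Delta/2$. Using $w_{ij}^k\le N\le2Nw_{ii}^k$, we get
\[
w_{ij}^k\frac{\Delta^2}4\le2w_{ij}^k\|p_j^k-x_i^{k+1}\|^2+4Nw_{ii}^k\|p_i^k-x_i^{k+1}\|^2\le4ND_k.
\]
The sum $\chi_k$ has at most $N^2$ terms, so
\begin{equation}\label{chi_step}
\chi_k\le16N^3D_k/\Delta^2.
\end{equation}

\emph{Step 3: the solution cannot leave.} Far enough along the sequence, $D\le\Delta^2/64$ and
\[
\overline U\define U_s+256\Lambda N^3D/\Delta^2\le\Delta^2/128.
\]
Induction on $k$, using \eqref{U_step} and \eqref{chi_step}, then shows that $U_k\le\overline U$ for all $s\le k\le t$, and that $\sum_k\chi_k\le16N^3D/\Delta^2$. Both bounds tend to zero along the sequence.

If the $x_i^\circ$ were not all equal, the cut $\{i:x_i^\circ=x_1^\circ\}$ would give $\sum_k\chi_k\ge\Gamma(s,t)\ge1$. So they are all equal, and
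\[
\max_{i,j,k}\|x_i^k-x_j^k\|\le2\sqrt{2\overline U}\to0.
\]
This contradicts the choice of the sequence. \qed

\subsection{Proof of Lemma~\ref{lem:contraction}}\label{app:contraction}

For (a) and (b), subtract a consensus state and rescale, so that $\|\bz^s\|_s=|\bz^s|_s=1$. The conserved vector of Lemma~\ref{lem:dissipation} is then zero. Hence $e_k\define|\bz^k|_k=\|\bz^k\|_k$ for all $k\ge s$, and $e_k$ is nonincreasing.

Take $\delta$ from Lemma~\ref{lem:rigidity} with $\varepsilon=\frac1{40}(N+N\Lambda)^{-1/2}$. Call an interval \emph{quiet} if its flow is at least one and its total dissipation is at most $\delta$. For $k$ in a quiet interval, choosing $c=x_1^k$ in \eqref{norms} gives
\[
e_k\le\Bigl(\sum_i\|x_i^k-a_i^k\|_{G_i}^2\Bigr)^{1/2}+\frac1{40}.
\]
If also $e_k\ge\frac12$, the square root is at least $0.95\,e_k$. Then \eqref{dissipation} gives
\begin{equation}\label{quiet}
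e_{k+1}^2\le\bigl(1-\tfrac43\min_i\theta_i^k\bigr)e_k^2.
\end{equation}

(a) If $[s,t)$ is not quiet, then $e_t^2<1-\delta$. If it is quiet, then either $e_t<\frac12$ or \eqref{quiet} gives $e_t^2\le\exp(-\frac43)$. So we may take $\rho=\max\{\sqrt{1-\delta},\exp(-\frac23)\}$.

(b) We may assume $e_{2s}\ge\frac12$. Split $[s,2s)$ into $n=\lceil100/\delta\rceil$ intervals whose lengths differ by at most one. For large $s$, each has flow at least one, because $\tau_k^w=o(k)$. The total dissipation is at most one, so at most $1/\delta$ of these intervals are not quiet. They contribute at most $2/(\delta n)\le0.02$ to $\sum_{k=s}^{2s-1}\gamma_k$, and this sum tends to $\ln2$. For large $s$, the quiet intervals therefore contribute at least $0.66$. By \eqref{quiet}, $e_{2s}^2\le\exp(-0.88)\le2^{-6/5}$.

(c) Fix $\varepsilon'>0$ and take the corresponding $\delta'$ from Lemma~\ref{lem:rigidity}. Consider zero gains, $\ba^s=0$, and $\max_i\|x_i^s\|\le N^{-1/2}$, so that $\|\bz^s\|_s\le1$. For large $s$ and $t\ge(1+\varepsilon)s$, the interval $[s,t)$ contains $\lceil1/\delta'\rceil$ disjoint intervals of flow at least one. One of them dissipates at most $\delta'$, and there $\max_{i,j}\|x_i^k-x_j^k\|\le\varepsilon'$. Mixing never increases this diameter. Hence $\psi(s,t)\le\sqrt N\varepsilon'$. \qed

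\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Almost sure convergence is contained in Lemma~\ref{lem:prelim}. From now on, $\phi$ and $\zeta$ refer to the realized gains \eqref{gain}. For $k_*\le s\le t$, superposition in \eqref{dynamics} and Lemma~\ref{lem:dissipation} give
\begin{equation}\label{master}
E_t\le\phi(s,t)E_s+\eta(s,t)+\eta'(s),
\end{equation}
where
\[
\eta(s,t)\define\zeta(s,t)+\sqrt2\alpha\sum_{k=s}^{t-1}\gamma_k\|\widetilde\bv^k\|,\qquad
\eta'(s)\define\sqrt2\alpha\sum_{k\ge s}\gamma_k\bigl(\|\bh^k\|+\|\widetilde\bh^k\|\bigr).
\]
Lemma~\ref{lem:noise} shows that
\begin{equation}\label{eta}
[\eta(s,t)]_p\le C\frac{\sqrt{t-s}}s\quad\text{for }t\le2s,\qquad
\max_{2^l\le t\le2^{l+1}}\eta(2^l,t)=o(2^{-l/3})\quad\text{almost surely}.
\end{equation}
By Lemma~\ref{lem:prelim}, $\eta'(s)=\cO(s^{-2/3})$ almost surely, and also in $[\cdot]_2$ in the moment case.

\emph{Step 1: a bound of order $k^{-1/2}$.} We always have $\theta_i^k\ge\gamma_k$. By Lemma~\ref{lem:contraction}(b), $\phi(2^l,2^{l+1})\le2^{-3/5}$ for all $l$ beyond an almost surely finite index. This index is deterministic in the moment case. Fix $l_*$ with $2^{l_*}\ge k_*$. For $2^l\le k<2^{l+1}$, iterating \eqref{master} gives
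\begin{equation}\label{tight}
E_k\le Y_k+\cO(k^{-3/5}),\qquad
Y_k\define\eta(2^l,k)+\sum_{j=l_*}^{l-1}2^{-3(l-1-j)/5}\,\eta(2^j,2^{j+1}).
\end{equation}
The $\cO$-term collects the initial value and the terms $\eta'$, using $\frac23>\frac35$. Its bound holds almost surely, and also in $[\cdot]_2$ in the moment case. Since $\frac35>\frac12>\frac13$, \eqref{eta} gives $[Y_k]_p\le Ck^{-1/2}$, and $Y_k=o(r_k)$ almost surely.

\emph{Step 2: the gains become large.} By \eqref{center} and \eqref{tight}, $\|x_i^k-a_i^k\|=o(r_k)$ almost surely. Hence $\min_i\theta_i^k/\gamma_k\to\infty$ by \eqref{gain}. Fix $\varepsilon\in(0,\frac12]$ and let $s=\lfloor K/(1+\varepsilon)\rfloor$. For any fixed $n$, split $[s,K)$ into $n$ nearly equal intervals. For large $K$, each satisfies both conditions of Lemma~\ref{lem:contraction}(a), so $\phi(s,K)\le\rho^n$. Therefore $\phi(s,K)\to0$ almost surely.

\emph{Step 3: conclusion.} By \eqref{master} and \eqref{tight},
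\[
\sqrt KE_K\le\phi(s,K)\sqrt K\,Y_s+\sqrt K\,\eta(s,K)+\cO(K^{-1/10}).
\]
The first term tends to zero in probability, since $\sqrt KY_s$ is bounded in $[\cdot]_p$. In the moment case, it also tends to zero in $[\cdot]_2$, by the Cauchy--Schwarz inequality and $[\phi(s,K)]_4\to0$. The second term is at most $C\sqrt\varepsilon$ in $[\cdot]_2$ for large $K$, by \eqref{eta}.

Since $\varepsilon$ is arbitrary, $\sqrt KE_K\to0$ in probability, and in mean square in the moment case. Now \eqref{reduction} gives \eqref{equivalence}. Finally, $\xc^K-x^\star$ is an average of $K$ independent and identically distributed centered vectors with covariance $H^{-1}SH^{-1}/N$. This yields \eqref{efficient} and \eqref{mse}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Let $\mathsf P(c)$ be the statement $E_K=\cO_\Pb(K^{c/2-1})$. By \eqref{reduction}, it suffices to prove $\mathsf P(\nu)$. By \eqref{tight}, $\mathsf P(1)$ holds. We show that
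\begin{equation}\label{bootstrap}
\mathsf P(c)\ \Longrightarrow\ \mathsf P(c')\qquad\text{whenever }\nu\le c'<1\text{ and }c'>\tfrac13+\tfrac c2.
\end{equation}
This is enough. Indeed, for a fixed $\nu_0\in(\frac23,\nu)$, the admissible update $c'=\max\{\nu,(c+\nu_0)/2\}$ leads from $1$ to $\nu$ in finitely many steps.

Fix $A\ge1$ and work on the event $\{\limsup_k\tau_k^w/k^\nu<A\}$. Its probability tends to one as $A\to\infty$. Put $n=\lceil AK^{c'}\rceil$, $J=\lceil\ln^2K\rceil$, and $s=K-Jn$, so that $s/K\to1$. Split $[s,K)$ into $J$ intervals of length $n$. For large $K$, each has flow at least one.

By \eqref{master} with $\phi\le1$, the hypothesis $\mathsf P(c)$, and \eqref{noise_bounds},
\[
\max_{s\le k\le K}(3E_k+r_k^2)=\cO_\Pb\bigl(K^{c/2-1}+K^{c'/2-1}\ln K+K^{-2/3}\bigr)=o_\Pb(K^{c'-4/3}).
\]
The last step uses $c'>\frac13+\frac c2$ and $c'>\frac23$. By \eqref{gain} and \eqref{center}, $\theta_i^k\ge K^{-4/3}/(3E_k+r_k^2)$ for $k<K$. So, with probability tending to one, all gains on $[s,K)$ are at least $1/n$. Lemma~\ref{lem:contraction}(a) then applies to each of the $J$ intervals, and \eqref{master} gives
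\[
E_K\le\rho^JE_s+\sum_{j=0}^{J-1}\rho^j\,\eta\bigl(K-(j+1)n,\,K-jn\bigr)+\frac{\eta'(s)}{1-\rho}.
\]
The factor $\rho^J$ decays faster than any power of $K$. By \eqref{eta}, the sum has expectation $\cO(\sqrt n/K)=\cO(K^{c'/2-1})$. The last term is $\cO(K^{-2/3})$. This proves \eqref{bootstrap}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For \eqref{gaussian}, $x^\star=\frac1N\sum_jb_j$, and $\xc^K$ is the mean of all $NK$ samples. If $1\le K-s<\tau_s$, then there are agents $i\ne j$ with no path from $j$ to $i$ in $\cG_s\cup\dots\cup\cG_{K-1}$. So $x_i^K$ is determined by the algorithm's own randomness and the samples drawn before time $K$ other than $\xi_j^s,\dots,\xi_j^{K-1}$. Call this information $\mathcal D$. We use the fact that, among intervals of a given length, a Gaussian law gives most mass to the one centered at its mean.

(b) Given $\mathcal D$, the difference $x_i^K-\xc^K$ is Gaussian with variance $(K-s)/(NK)^2$. The claim follows.

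(a) There are infinitely many $s$ with $\tau_s>\varepsilon s$. Put $K=s+\lfloor\varepsilon s\rfloor$, and pass to a subsequence on which the pair $(i,j)$ is constant. Give $b$ a standard Gaussian prior. The posterior law of $x^\star$ given $\mathcal D$ is Gaussian with variance
\[
V_K=\frac1{N^2}\Bigl(\frac{N-1}{K+1}+\frac1{s+1}\Bigr),\qquad\text{and}\qquad NKV_K\to1+\frac\varepsilon N.
\]
Hence the prior average of $\Pb(\sqrt{NK}|x_i^K-x^\star|\le1)$ is at most $\Pb(\sqrt{NKV_K}|Z|\le1)$. By Fatou's lemma, the prior average of the limit inferior is at most $\Pb(\sqrt{1+\varepsilon/N}|Z|\le1)$. So the same bound holds for some $b$. \qed

\subsection{Proof of Proposition~\ref{prop:GT}}\label{app:GT}

Write $y^k=x_1^k-x_2^k$ and $\omega^k=\xi_1^k-\xi_2^k$. The $\omega^k$ are independent Gaussians with mean $b_1-b_2$ and variance $2$. Let $s=l^5$ and $K=(l+1)^5$, so that $K-s$ has order $K^{4/5}$. For $s<k\le K$, put
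\[
\pi_k\define1-\prod_{t=s+1}^{k-1}(1-\alpha_t)\ge\frac{c\,(k-s-1)}{2K}.
\]
Then $\pi_K=\Omega(K^{-1/5})$ and $\frac1K\sum_{k=s+1}^K\pi_k=\Omega(K^{-2/5})$. For both methods, $y^{s+1}=0$.

For GT, the vector $\bg^k-\grad\mathbf F^k$ is constant for $s<k\le K$, and the difference of its entries is $\omega^s-y^s$. Therefore
\[
y^{k+1}=(1-\alpha_k)y^k+\alpha_k(\omega^k+y^s-\omega^s),\qquad s<k<K.
\]
The coefficient of $\omega^s$ in $y^k$ is $-\pi_k$ for $s<k\le K$, and it is zero for $k\le s$. So both $y^K$ and $\frac1K\sum_{k\le K}y^k$ are Gaussian with standard deviation $\Omega(K^{-2/5})$.

For DSGD, $\Ex y^k=\pi_k(b_1-b_2)$ for $s<k\le K$, and all earlier means are nonnegative multiples of $b_1-b_2$. So both variables are Gaussian with mean of size $\Omega(K^{-2/5})$.

In neither case is the difference between the two agents' outputs $\cO_\Pb(K^{-1/2})$. \qed

\end{document}
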